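# SGD on Shallow ReLU-like Neural Networks: Kinks, Escape Neurons, and Convergence to Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where stochastic gradient descent (SGD) ends on one-hidden-layer ReLU and leaky ReLU networks with scalar output. The width is arbitrary, the data are generic, and no noise is added to the parameters. We consider runs that stay bounded and in which no input weight collapses to zero. For the logistic loss and step sizes $t^{-\gamma}$ with $2/3<\gamma<1$, plain minibatch SGD converges almost surely to a point in the closure of the set of local minima. For step sizes $A/t$ with $A$ large, the limit is an exact local minimum once the neurons that contribute nothing are removed or moved by an arbitrarily small amount. Both results hold for the squared loss if no label is fitted exactly, and any amount of label noise removes this condition from the first. The loss is not Clarke regular and the sampling noise is degenerate, so existing saddle-avoidance theorems do not apply.

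## 1 Introduction

The loss of a ReLU network has kinks, and training often ends on them. Wu, Şimşek and Ged [1] classified the stationary points of shallow networks with these kinks taken into account. For scalar outputs, they showed that a directional stationary point is a local minimum exactly when it has no *escape neuron*. They left open how gradient methods perform on this landscape.

General theory only guarantees that SGD accumulates at critical points in the sense of Clarke, or in a weaker sense [2, 3]. Such a point may sit on a concave kink or contain escape neurons. In this paper, we show that the randomness of minibatch sampling removes these obstructions, apart from points on the boundary of a plateau of local minima. With step sizes of order $1/t$, it also removes those boundary points for every neuron that contributes to the predictions.

### 1.1 Related Work

**Smooth Saddles.** Strict saddles of smooth functions are avoided under random initialization [4], or under noise that excites an unstable direction [5]. For ReLU networks, avoidance has been proved for particular population losses, such as affine targets [6] and a model with two neurons [7].

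**Non-smooth Saddles.** Bianchi, Hachem and Schechtman [8] and Davis, Drusvyatskiy and Jiang [9] obtain convergence to local minimizers for generic linear perturbations of weakly convex or Clarke regular definable functions, under sufficiently rich noise. ReLU losses lack this regularity, and the rescaling symmetry keeps their critical points from being isolated. Without regularity, bounded noise can fail to prevent convergence to non-minimizers [10, 11]. A theorem for minibatch SGD must therefore use the structure of the network.

**Techniques.** The convex body in Lemma B.1 is of the kind introduced by Dupuis and Ishii [12] for the Skorokhod problem. Comparing iterates with their projections on nearby strata is the approach of [13, 14]. Deducing non-convergence from a recurring chance of escape goes back to [5]. Fact 2.1 is a discrete form of the balancedness law [15].

### 1.2 Main Contribution

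- For polynomially decaying step sizes, we prove that SGD reaches the closure of the set of local minima (Theorem 4.1).
- For step sizes of order $1/t$, we prove exact local minimality up to idle neurons (Theorem 4.2).
- We give a way to escape saddles using only noise in the span of the sample gradients. It applies however many neurons lie on kinks.

## 2 Setup

**Network Architecture.** Let $\rho(z)=\max(z,\alpha z)$ with $0\le\alpha<1$, and set $\rho'(0)=\alpha$. The inputs are $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge d\ge2$. We assume *general position*: any $d$ of them are linearly independent. Biases correspond to a constant input coordinate. The parameters are $\theta=(h_i,w_i)_{i\le m}$, and the vector of predictions is
$$f(\theta)=\sum_i h_i\phi(w_i),\qquad \phi(w)=\big(\rho(w\cdot x_k)\big)_{k\le n}.$$

**Loss Function.** The loss is $\mathcal L(\theta)=\Lambda(f(\theta))$, where $\Lambda(f)=\frac1n\sum_k\ell_k(f_k)$ and each $\ell_k$ is smooth with $\ell_k''>0$. We call $e=\nabla\Lambda(f)$ the *residual*. The main examples are the squared loss $\frac12(z-y_k)^2$ and the logistic loss $\log(1+e^{-y_kz})$ with $y_k=\pm1$.

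**Training.** For a *signal* $a\in\mathbb R^n$, define
$$g_a(w)=a\cdot\phi(w),\qquad d_a(w)=\sum_ka_k\rho'(w\cdot x_k)x_k,\qquad G(\theta,a)=\big(g_a(w_i),\,h_id_a(w_i)\big)_{i\le m}.$$
Thus $G(\theta,e)$ is the gradient computed by backpropagation. SGD is the iteration
$$\theta_{t+1}=\theta_t-\eta_tG(\theta_t,a_t).$$
Here $a_t$ is the average of $(\ell_k'(f_k)+\sigma\xi)\mathbf 1_k$ over a fixed number of independent *draws* $(k,\xi)$. The index $k$ and the sign $\xi=\pm1$ are independent and uniform, and $\mathbf 1_k$ is the $k$-th basis vector. Plain SGD is the case $\sigma=0$. For the squared loss, $\sigma>0$ means label noise.

We study runs on the event
$$\Omega_R=\Big\{\sup_t|\theta_t|\le R,\ \ \liminf_t|w_{i,t}|>0\text{ for all }i\Big\}.$$
Some condition on the input weights is necessary, because a zero neuron never moves.

**Fact 2.1.** Suppose that $|h_i|<|w_i|$ for all $i$ at initialization, that $\sum\eta_t^2<\infty$, and that $\sup_t\eta_t$ is small enough in terms of $R$ and the data. Then the first condition in $\Omega_R$ implies the second.

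## 3 Stationary Points

The statements of this section and Fact 2.1 are proved in Appendix A.

### 3.1 Identifying the Possible Predictions

The hyperplanes $x_k^\perp$ divide $\mathbb R^d$ into relatively open cones, called *faces*. For a face $F$, let $V_F=\operatorname{span}\phi(F)$. Let $\mathcal U$ be the finite family of sums of such subspaces, including $\{0\}$. For $U\in\mathcal U$, write $f_U$ for the minimizer of $\Lambda$ on $U$, when it exists.

**Definition 3.1.** The data are *nondegenerate* if $V_F\perp\nabla\Lambda(f_U)$ implies $V_F\subset U$, for every face $F$ and every such $U$.

**Lemma 3.2.** For the squared loss, the data are nondegenerate for all inputs and almost all labels. For the logistic loss, they are nondegenerate for all labels and almost all inputs. They are also nondegenerate for all labels and inputs if the logistic terms are given almost any positive weights.

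We assume nondegeneracy from now on. Fix $\bar f=f_U$, and put $\bar e=\nabla\Lambda(\bar f)$ and $g=g_{\bar e}$. Since $\bar e\cdot\bar f=0$,
$$\mathcal L(\theta)-\Lambda(\bar f)=\sum_ih_ig(w_i)+D(\theta),\tag{1}$$
where $D=\Lambda(f)-\Lambda(\bar f)-\bar e\cdot(f-\bar f)$ is nonnegative and comparable to $|f-\bar f|^2$ on bounded sets.

Call a face *null* if $g$ vanishes on it. Nondegeneracy has two consequences.

- **(N1)** If $F$ is null, then $V_F\subset U$.
- **(N2)** If $U'\in\mathcal U$ and $\bar f\in U'\subset U$, then $U'=U$. This follows by applying Definition 3.1 to $f_{U'}=\bar f$.

### 3.2 Classifying Neurons

Let $\bar w\ne0$ satisfy $g(\bar w)=0$. Its *kinks* are the indices $k$ with $\bar w\cdot x_k=0$. The corresponding inputs are linearly independent, so for small $v$,
$$g(\bar w+v)=b\cdot v+\sum_{k\text{ kink}}\Gamma_k(v\cdot x_k).\tag{2}$$
Here $b$ is orthogonal to these inputs. Each $\Gamma_k$ vanishes at $0$ and is linear on both half-lines, with slopes differing by $(1-\alpha)\bar e_k$.

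**Definition 3.3.** A sign $s=\pm1$ is *bad* at $\bar w$ if one of the following holds:

1. $b\ne0$, or some $\Gamma_k$ is strictly monotone;
2. some $s\Gamma_k$ is negative on both half-lines (a *ridge*).

Otherwise $s$ is *good*. In that case $b=0$, and each $s\Gamma_k$ is either positive on both half-lines (a *valley*) or vanishes on at least one.

**Lemma 3.4.** Let $f(\bar\theta)=\bar f$, with $\bar w_i\neq0$ and $g(\bar w_i)=0$ for all $i$. Suppose each neuron has a good sign $s_i$ with $s_i\bar h_i\ge0$. Then $\bar\theta$ is a limit of local minima of $\mathcal L$ whose predictions equal $\bar f$.

## 4 Main Results

The width, batch size and initialization are arbitrary in both theorems.

### 4.1 Polynomially Decaying Step Sizes

**Theorem 4.1.** Let $\eta_t\asymp t^{-\gamma}$ with $1/2<\gamma<1$. For every $R$, almost surely on $\Omega_R$, the predictions converge to some $\bar f$, with residual $\bar e$, and the iterates have an accumulation point $\bar\theta$ with the following properties.

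- **(a)** If $\sigma>0$, or if no coordinate of $\bar e$ vanishes, then $\bar\theta$ is a limit of local minima of $\mathcal L$ with predictions $\bar f$.
- **(b)** In all cases, the same holds for the narrower network obtained by deleting the neurons with $\bar h_i=0$.

If $\gamma>2/3$, then $\theta_t\to\bar\theta$.

The logistic residual has no zero coordinate, so (a) always applies to plain SGD on the logistic loss.

For ReLU with biases, the neurons deleted in (b) can be replaced by strictly inactive ones. Hence plain SGD always learns the predictions of a local minimum of the full-width network, for the squared loss as well.

### 4.2 Exact Local Minimality

Call a neuron *idle* if $h_i\phi(w_i)=0$.

**Theorem 4.2.** For every $R$ there is $A_0$ with the following property. Suppose $A_0/t\le\eta_t\le A_1/t$ for some $A_1$ and all large $t$. Then, almost surely on $\Omega_R$, the iterates converge to a point $\bar\theta$. If no coordinate of its residual vanishes, then:

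- the non-idle neurons form a local minimum of the corresponding narrower network;
- an arbitrarily small change of the input weights of the idle neurons turns $\bar\theta$ into a local minimum of $\mathcal L$ with the same predictions.

In particular, $\bar\theta$ is then a local minimum if it has no idle neuron.

**Remark 4.3.** For arbitrary initializations, the exception for idle neurons cannot be dropped. A single ReLU neuron with $\phi(w)=0$ never moves. If it also satisfies $w\cdot x_k=0$ and $he_k<0$ for some $k$, it is not at a local minimum.

**Remark 4.4.** The main difficulty is an escape neuron, for which $\bar h_i=0$. Sampling noise moves all neurons together, so exciting this one also raises the term $D$ in (1). We use unlikely sequences of minibatches that temporarily cancel the force coming from $D$. The neurons then decouple, and the escape neuron makes $\sum_ih_ig(w_i)$ negative. Restoring the force gradually keeps the total negative, after which the run cannot return. Appendices B–F carry this out.

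## 5 Summary and Discussion

The classification in [1] says which stationary points are local minima. Theorems 4.1 and 4.2 say that, under their hypotheses, SGD selects these points up to the boundaries of their plateaus.

Three limitations remain. First, boundedness is assumed. Second, for plain SGD on the squared loss, we do not control neurons with zero output weight when some labels, but not all, are fitted exactly. Those samples stop producing noise. Third, we do not prove that random initialization avoids the remaining boundary points.

# Appendix

Constants $c,C>0$ may depend on the problem and on $R$. We write $P_V$ for the orthogonal projection onto $V$.

## A Proofs of Fact 2.1, Lemma 3.2 and Lemma 3.4

**Fact 2.1.** Fix a neuron and put $d=d_{a_t}(w)$, so that $g_{a_t}(w)=w\cdot d$. One step changes $I=|w|^2-h^2$ by
$$\eta_t^2\big(h^2|d|^2-(w\cdot d)^2\big)\ge-\eta_t^2|d|^2I.$$
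Hence $|w_t|^2\ge I_0\prod_t(1-C\eta_t^2)>0$. ∎

**Lemma 3.2.** It suffices to fix $U$ and $v\notin U$, and show that $v\cdot E\ne0$ almost everywhere, where $E=\nabla\Lambda(f_U)$. For the squared loss this is clear from $E=-P_{U^\perp}y/n$.

For the logistic loss, rescale each $x_k$ by $s_k>0$. This is equivalent to keeping $\mathcal U$ and replacing $\ell_k(z)$ by $\ell_k(s_kz)$. The minimizer $f_U$ exists on an open set of $s$ and is smooth there.

Let $v'\ne0$ be the component of $v$ orthogonal to $U$ in the inner product $\nabla^2\Lambda(f_U)$. Let $c_k$ be the derivative of $E_k$ in $s_k$ at fixed $f$. Since $E\perp U$, we have $\partial_{s_k}(v\cdot E)=c_kv_k'$. The gradient of a smooth function vanishes at almost every zero, so some $c_k$ vanishes at almost every zero of $v\cdot E$.

Now $c_k=0$ means that the margin $y_ks_kf_{U,k}$ equals the root $z_*>0$ of $z=1+e^{-z}$. At such a point $\partial_{s_k}f_U=0$, so the margin has derivative $z_*/s_k\neq0$. These points therefore form a null set, and Fubini's theorem gives the claim for almost all inputs. If the $s_k$ are weights instead, then $c_k=\ell_k'/n$ never vanishes. ∎

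**Lemma 3.4.** By (2), there are local minimizers $w_i'$ of $s_ig$, with value zero, arbitrarily close to $\bar w_i$. Their faces are null. Keep each nonzero $\bar h_i$, and replace each zero one by a small number of sign $s_i$. By (N1), the new predictions lie in $U$, and they are close to $\bar f$.

Let $F_i$ be the face of $\bar w_i$, which is null. By (N1) and (N2), $\sum_{\bar h_i\ne0}V_{F_i}=U$. Near $\bar w_i$, translation along $\operatorname{span}F_i$ leaves $g$ unchanged and changes $\phi$ by a fixed linear map onto $V_{F_i}$. Small translations of the $w_i'$ therefore restore the predictions to $\bar f$. Near the resulting point, every term on the right of (1) is nonnegative. ∎

## B Pathwise Estimates

We repeatedly use the identity
$$g_a(z)=d_a(w)\cdot z\quad\text{whenever $z$ lies in the closure of the face of $w$.}\tag{3}$$

### B.1 A Descent Inequality

**Lemma B.1.** There are maps $\Pi_r:\mathbb R^d\to\mathbb R^d$, for $r>0$, such that:

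1. $|\Pi_rw-w|\le Cr$;
2. $\Pi_r$ is a gradient, and $(\Pi_rw-\Pi_rw')\cdot(w-w')\ge|\Pi_rw-\Pi_rw'|^2$;
3. if $|w-w'|\le r$, then $\Pi_rw$ lies in the closure of the face of $w'$.

*Proof.* Normalize $|x_k|=1$. Let $E$ range over the nonzero intersections of hyperplanes $x_k^\perp$, including $\mathbb R^d$. Let $\vartheta$ be the least nonzero value of $|P_Ex_k|$. Choose $\beta_d,\dots,\beta_1$ successively so that $\vartheta\beta_j\ge1+(\sum_{l>j}\beta_l^2)^{1/2}$. Set
$$\mathcal K=\{z:\ |P_Ez|^2\le\beta_1^2+\dots+\beta_{\dim E}^2\text{ for all }E\},\qquad \Pi_r=\nabla\tfrac12\operatorname{dist}(\cdot,r\mathcal K)^2.$$
Properties 1 and 2 hold for every compact convex set.

Write $w=rz+\Pi_rw$ with $z\in\mathcal K$. Then $\Pi_rw$ is a nonnegative combination of the vectors $P_Ez$ of the active constraints. If $\Pi_rw\cdot x_k>0$, then $P_Ez\cdot x_k>0$ for some active $E$, say of dimension $j$.

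The constraint for $E\cap x_k^\perp$ (trivial if $j=1$) gives $P_Ez\cdot x_k\ge\vartheta\beta_j$. The constraint for $\mathbb R^d$ gives $|z-P_Ez|^2\le\sum_{l>j}\beta_l^2$. Hence $z\cdot x_k\ge1$, so $w\cdot x_k>r$ and $w'\cdot x_k>0$. Negative signs are symmetric, which proves property 3. ∎

We view the run as a piecewise constant function $\theta(\tau)$ of a *clock* that advances by $\eta_t$ at step $t$. The run *follows a signal $a(\tau)$ within $r$* if some primitive $\hat\theta$ of $-G(\theta,a)$ satisfies $|\theta-\hat\theta|\le r$. Its *shadow* is then
$$\tilde\theta=(\hat h_i,\tilde w_i)_i,\qquad \tilde w_i=\Pi_r\hat w_i.$$
In Lemmas B.2–B.4 we assume $|\theta|\le R$, and shadows are taken with $r\le1$.

**Lemma B.2.** Let $\Psi$ be smooth, and let the run follow $a=\nabla\Psi(f(\theta))$ within $r$. Then, almost everywhere,
$$\frac{d}{d\tau}\Psi(f(\tilde\theta))\le-\tfrac12|\tilde\theta'|^2+Cr^2.$$
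The constant depends on $\Psi$ only through local bounds on its first two derivatives.

*Proof.* During one step, $\theta$ and $a$ are constant. By (3) and property 3, $a\cdot f(\tilde\theta)=\sum_i\hat h_i\,d_a(w_i)\cdot\tilde w_i$. The derivative in question is therefore
$$G(\theta,a)\cdot\tilde\theta'+O(r)|\tilde\theta'|=-\hat\theta'\cdot\tilde\theta'+O(r)|\tilde\theta'|.$$
Property 2 gives $\hat\theta'\cdot\tilde\theta'\ge|\tilde\theta'|^2$. ∎

For $0\le\lambda\le1$, we use the potentials
$$Q_\lambda=\sum_ih_ig(w_i)+\lambda D,$$
whose signals are $\bar e+\lambda(e-\bar e)$. By (1), $Q_1=\mathcal L-\Lambda(\bar f)$.

### B.2 Estimates on Windows

A *window* is a closed clock interval of length between $1/2$ and $2$ whose endpoints are step times. Let $\omega$ be the diameter of the run on it.

**Lemma B.3.** Suppose the hypothesis of Lemma B.2 holds on a window $J$, and put $\chi=\omega+r$. Fix $\tau_0\in J$, and let $F_i$ be the face of $w_i^*=\Pi_\chi w_i(\tau_0)$.

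**(a)** On $J$ we have $|h_i|\,|P_{V_{F_i}}a|+|g_a(w_i)|\le C\chi$.

**(b)** There is $\kappa_0>0$ with the following property. Suppose the potential is $Q_\lambda$, and $\chi\le\kappa_0$ and $|f-\bar f|\le\kappa_0$ on $J$. Then for every $i$, either $F_i$ is null or $|h_i|\le C\chi$. Moreover,
$$\lambda|f-\bar f|+|g(w_i)|\le C\chi\ \text{ on }J,\qquad\Big|\int_J\hat h_i\,g(\tilde w_i)\,d\tau\Big|\le C\chi^2.$$

*Proof.* (a) For a unit vector $z\in F_i$, identity (3) gives $z\cdot\hat w_i'=-h_ig_a(z)$ throughout $J$. Also $\hat h_i'=-g_a(w_i)$. Both right-hand sides vary by $O(\chi)$ on $J$ and have integrals $O(\chi)$, so they are $O(\chi)$. Finitely many vectors $\phi(z)$ span $V_{F_i}$.

(b) If $F_i$ is not null and $\kappa_0$ is small, then $|P_{V_{F_i}}a|\ge c$, so $|h_i|\le C\chi$. With (N1), this gives $\operatorname{dist}(f,U)\le C\chi$.

Let $U'$ be the sum of the $V_{F_i}$ with $|h_i(\tau_0)|\ge\sqrt{\kappa_0}$. For small $\kappa_0$ these faces are null, so $U'\subset U$. Also $\operatorname{dist}(\bar f,U')\le C\sqrt{\kappa_0}$. Since $\mathcal U$ is finite, (N2) forces $U'=U$ for small $\kappa_0$. Fix such a $\kappa_0$.

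Part (a) now gives $\lambda|P_U(e-\bar e)|=|P_Ua|\le C\chi$. Local strong convexity of $\Lambda$ gives
$$|f-\bar f|\le C|P_U(e-\bar e)|+C\operatorname{dist}(f,U).$$
Hence $\lambda|f-\bar f|$ and $|a-\bar e|$ are $O(\chi)$. By (a), so is $g(w_i)$.

The integral bound is immediate if $|h_i|\le C\chi$. Otherwise $g(w_i^*)=0$, and (3) gives
$$(\tilde w_i-w_i^*)\cdot\hat w_i'=-h_i\big(g_a(\tilde w_i)-g_a(w_i^*)\big)=-\hat h_ig(\tilde w_i)+O(\chi^2).$$
The field $\Pi_r-w_i^*$ is a gradient, and it has size $O(\chi)$ on a ball of radius $O(\chi)$ containing $\hat w_i(J)$. So the integral of the left side is $O(\chi^2)$. ∎

Consider consecutive windows $J_0,J_1,\dots$ with diameters $\omega_q$. Let $\nu_q$ be the maximum of $|\theta-\hat\theta|$ on $J_q$, where $\hat\theta$ is the primitive of $-G(\theta,e)$ that equals $\theta$ at the start of $J_q$.

**Lemma B.4.** If $|f-\bar f|\le\kappa_0$ throughout and $\omega_q\le\kappa_0/2$ for all $q$, then
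$$\omega_q^2\le C\Big(e^{-cq}\omega_0^2+\sum_{k\ge0}e^{-c|q-k|}\nu_k^2\Big).\tag{4}$$

*Proof.* On $J_p\cup\dots\cup J_{p'}$, the run follows $e$ within $r=\nu_p+\dots+\nu_{p'}$. By Lemma B.3(b), each of the two end windows contains a time at which $|Q_1(\tilde\theta)|\le C(\omega+r)^2$. Integrating Lemma B.2 between these times gives
$$\sum_{p<k<p'}\omega_k^2\le C(\omega_p^2+\omega_{p'}^2)+C(p'-p)r^2.$$
If $r>\kappa_0/2$, this inequality is trivial.

Apply it to the pairs $(\max(p,0),p+N)$ for $p\ge2-N$, and sum with weights $u_p=e^{-|p-q|/N}$. Each $k\ge1$ is an interior index $N-1$ times and an endpoint at most twice. Thus
$$(N-1)\sum_{k\ge1}u_k\omega_k^2\le C\sum_{k\ge1}u_k\omega_k^2+C_N\Big(u_0\omega_0^2+\sum_ku_k\nu_k^2\Big),$$
with $C$ independent of $N$. Taking $N$ large proves (4). ∎

### B.3 Convergence and Restart Times

Partition the clock into windows from some step on, and let $\eta_{(q)}$ be the largest step size in $J_q$. Stop the run when it leaves the ball of radius $R$. Doob's inequality gives $\mathbb E\nu_q^2\le C\eta_{(q)}$. This is summable under both schedules, so $\nu_q\to0$ almost surely.

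*Predictions.* Along any sequence of windows with $\omega_q\to0$, Lemma B.3(a) shows that each limit of the predictions lies in some $U\in\mathcal U$ and has residual orthogonal to $U$. It is therefore one of the finitely many $f_U$.

By Lemma B.2, the loss changes by at most $-c\omega_q^2+C\nu_q$ over $J_q$. Take a compact interval that avoids the values $\Lambda(f_U)$. Every late window that starts with loss in this interval lowers the loss by a fixed amount, so the interval is crossed upward only finitely often. Hence the loss converges, $\omega_q\to0$, and the predictions converge to some $\bar f=f_U$. Thus (4) applies from some window on.

*Polynomial schedule.* Here $\eta_{(q)}\asymp q^{-\gamma/(1-\gamma)}$. The sum in (4) has expectation $O(\eta_{(q)})$, so Fatou's lemma gives
$$\liminf_q\,(\omega_q+\nu_q)/\sqrt{\eta_{(q)}}<\infty.$$
If $\gamma>2/3$, then $\sum_q\sqrt{\eta_{(q)}}<\infty$. In that case $\sum_q\omega_q<\infty$ and $\theta_t$ converges.

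*Schedule of Theorem 4.2.* The first step indices of consecutive late windows have ratio between $e^{1/(3A_1)}$ and $e^{3/A_0}$. Choose $A_0>3/c$, with $c$ from (4). The same argument gives
$$\liminf_q\Big(\nu_q+\sum_{k\ge q}\omega_k\Big)\Big/\sqrt{\eta_{(q)}}<\infty.$$

Call a run *$\kappa$-calm* if $|\theta|\le R$ and $|f-\bar f|\le\kappa$ forever, and its diameter on every clock interval of length $3$ is at most $\kappa$. The runs above are eventually $\kappa$-calm for every $\kappa>0$.

We combine this with Lévy's zero–one law. For almost every realization in $\Omega_R$, there are steps $t_j\to\infty$ with the following properties, where from now on $\eta=\eta_{t_j}$.

- **(R1)** The window ending at $t_j$ has $\omega+\nu=O(\sqrt\eta)$.
- **(R2)** $\theta_{t_j}\to\bar\theta$. Under the schedule of Theorem 4.2, $|\theta_{t_j}-\bar\theta|=O(\sqrt\eta)$.
- **(R3)** Let $\mathbb P_j$ be the law of SGD restarted at $(t_j,\theta_{t_j})$. Then $\mathbb P_j(\kappa\text{-calm})\to1$ for every $\kappa>0$.

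Fix such a realization, so that $\bar\theta$ is deterministic, and reset the clock to zero at $t_j$. Asymptotic notation now refers to $j\to\infty$. Later step sizes are $O(\eta)$, and they are comparable to $\eta$ on bounded clock intervals. We have $\bar w_i\ne0$ for all $i$, and $g(\bar w_i)=0$ by Lemma B.3.

## C Escape of a Single Neuron

We fix a neuron and drop its index.

**Lemma C.1.** Let $s$ be bad at $\bar w$. There are $c_1,p_1,\kappa_1>0$ such that the following holds for each $\delta\in(0,1]$, all large $j$ and all $H\in(0,R]$.

Start at a clock time at most $1$ with $sg(w)\le c_1\delta H$, and allow the law of the draws to depend on the past. With probability at least $p_1$, either $sg(w)\le-c_1\delta H$ at all elapsed times in $[\delta/2,\delta]$, or one of the following conditions fails within time $\delta$:

- $|\theta|\le R$, $|w-\bar w|\le\kappa_1$ and $|e-\bar e|\le\kappa_1$;
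- $H\le sh\le4H$;
- the law of each draw has density within $\kappa_1$ of $1$, relative to the uniform law.

*Proof.* Put $\zeta=\eta H$ and $Y=sg(w)/\zeta$. The increments of $Y$ are bounded. If a condition fails, we redefine $Y$ to decrease at the maximal rate from the start of the current block of steps. This preserves the drift bounds below.

*Step 1: a block estimate.* Consider a block of $N$ steps. Suppose some unit vector $z$ satisfies $z\cdot d_{\bar e}\ge c$ on the ball, of radius $CN\zeta$, that the neuron can reach. We call such a block *descending*.

Let $\hat w$ start at $w$ and have increments $-\eta_th_td_{\bar e}(w_t)$. Its displacement is at least $cN\zeta$. Let $r$ be the maximum of $|w-\hat w|$ over the block, plus $C\zeta$. Then $\mathbb Er\le C(\sqrt N+\kappa_1N)\zeta$.

By (3) and Lemma B.1, each step lowers $sg(\Pi_r\hat w)$ by at least $|\Delta\Pi_r\hat w|^2/(C\zeta)$, where $\Delta$ denotes the increment. By Cauchy–Schwarz, the change of $sg(w)$ over the block is at most
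$$-\frac{(cN\zeta-Cr)_+^2}{CN\zeta}+Cr\le-c'N\zeta+C'r.$$
For $\kappa_1$ small and all large $N$, the expected change of $Y$ is thus at most $-cN$. Fix such an $N$. By the maximal form of Azuma's inequality, with probability at least $1/2$,
$$Y_t\le Y_0+C-ct\quad\text{as long as all blocks are descending.}\tag{5}$$

In case 1 of Definition 3.3, every block is descending. Indeed, we can take $z$ parallel to $b$, or to the vector dual to $x_k$ in the basis of kink inputs. Then (5) proves the lemma.

*Step 2: leaving a ridge.* Let $s\Gamma_k$ be a ridge. Lemma B.1 provides a face lying in the closure of every face that meets the reachable ball. If it is not null, then (3) shows that the block is descending. All null faces near $\bar w$ lie in $x_k^\perp$. So a block that is not descending starts with
$$|g(w)|+|w\cdot x_k|\le CN\zeta.$$

Define $g^-(w)=g(w)-(1-\alpha)\bar e_k(w\cdot x_k)_+$. A ridge has $s\bar e_k<0$, so $sg\le sg^-$. In the form (2) of $g^-$, the $k$-th term is linear and nonzero.

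For $M$ steps, multiply the probability of index $k$ by $\alpha$ whenever $w\cdot x_k>0$, and renormalize. Under this law, Step 1 applies to $g^-$. Since increments are bounded, $sg^-$ falls by $cM\zeta$ with probability at least $c$.

The modified law has density at most $C^M$. Under the unmodified law, we therefore reach $Y\le CN-cM$ with probability at least $cC^{-M}$. For $M$ large and fixed, (5) then keeps $Y$ so negative that all later blocks are descending.

Finally, there are of order $\delta/\eta$ steps available, and $Y_0\le c_1\delta/\eta$. By (5), the first non-descending block, if there is one, starts within $C(1+c_1\delta/\eta)$ steps. Taking $c_1$ small completes the proof. ∎

**Corollary C.2.** If $\bar h\ne0$, then $\operatorname{sign}\bar h$ is good at $\bar w$.

*Proof.* Otherwise apply Lemma C.1 with $\delta=1$ and $H=|\bar h|/2$. For small $\kappa$, a $\kappa$-calm run satisfies all the listed conditions and has $|g(w)|<c_1H$. This contradicts (R3). ∎

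## D Steering the Minibatches

In this appendix, assume that $\sigma>0$ or that no coordinate of $\bar e$ vanishes.

### D.1 A Change of Measure

When $a$ and $e$ are close to $\bar e$, we can produce the mean signal $a$ by changing the law of the draws.

- If $\sigma>0$, bias the sign so that $\mathbb E[\xi\mid k]=n(a_k-e_k)/\sigma$.
- Otherwise, draw $k$ with probability $a_k/(nZe_k)$, where $Z$ normalizes. The mean signal is $a/Z$, so we advance the clock by $\eta_t/Z$.

In both cases, the relative entropy per step is $O(|a-e|^2)$.

Let $\mathcal E$ be the event that the run is not $(\kappa_0/2)$-calm. By (R3), we can choose scales $r=r_j$ and $\varepsilon=\varepsilon_j\to0$ such that
$$\sqrt\eta\ll r\ll\varepsilon,\qquad \varepsilon^2/\eta\ll\log\big(1/\mathbb P_j(\mathcal E)\big).\tag{6}$$
Fix step functions $p:[0,T]\to\mathbb R^n$ and $\lambda:[0,T]\to[0,1]$, and round their jump times to step times. We *steer* the run with the mean signal
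$$a=\bar e+\varepsilon p(\tau)+\lambda(\tau)(e-\bar e).$$

Let $\hat\theta$ be the primitive of the mean drift started at $\theta_{t_j}$, and form $\tilde\theta$ with radius $r$. We return to ordinary SGD at time $T$. We return earlier if, at some step,
$$Q_1(\tilde\theta)\le-\varepsilon^2,\qquad\text{or}\qquad|\theta-\hat\theta|>r/2,\qquad\text{or}\qquad|\theta|>R.$$

**Lemma D.1.** With probability tending to one under the steered law, there is no early return. In that case, for $\tau\le T$,
$$Q_1(\tilde\theta)\ge-2\varepsilon^2,\qquad |f(\tilde\theta)-\bar f|^2+\int_0^\tau|\tilde\theta'|^2\le C\varepsilon^2.\tag{7}$$
The constant depends on $p$ and $\lambda$ only through their values on $[0,\tau]$.

*Proof.* Apply Lemma B.3(b) to the window in (R1). Initially $|f-\bar f|=O(r)$. For each neuron, either $\tilde w_i$ lies in the closure of a null face, or both $h_i$ and $g(\tilde w_i)$ are $O(r)$. So $Q_\lambda(\tilde\theta(0))=O(r^2)$.

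Let $S(\tau)=\varepsilon+\sup_{[0,\tau]}|f(\tilde\theta)-\bar f|$. Apply Lemma B.2 to the potential $Q_\lambda+\varepsilon p\cdot(f-\bar f)$ on each interval where $p$ and $\lambda$ are constant. Until the return, this potential is at least $-CS^2$, and its jumps are $O(S^2)$. Hence $\int_0^\tau|\tilde\theta'|^2\le CS(\tau)^2$. It follows that
$$S(\tau+\delta)\le S(\tau)+C\sqrt\delta\,S(\tau+\delta),$$
so $S=O(\varepsilon)$. This proves (7) up to the return.

In particular $|a-e|=O(\varepsilon)$. The steered law $\mathbb P_j'$ is therefore well defined, and its relative entropy with respect to $\mathbb P_j$ is $O(\varepsilon^2/\eta)$. By (6),
$$\mathbb P_j'(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P_j'\|\mathbb P_j)+\log2}{\log(1/\mathbb P_j(\mathcal E))}\to0.$$
By Doob's inequality, $|\theta-\hat\theta|\le r/2$ on any fixed clock interval with probability tending to one. This rules out the last two causes of an early return.

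Suppose the first cause occurs. By Lemma B.2, $Q_1(\tilde\theta)\le-\varepsilon^2+O(r^2)$ on any fixed window $J_q$ after time $T$. Lemma B.3(b) then gives $\omega_q\ge c\varepsilon$, with $c$ independent of $q$.

On the other hand, apply (4) with the window of (R1) as $J_0$. Steering contributes $O(\varepsilon)$ to the finitely many $\nu_k$ whose windows meet $[0,T]$. The remaining noise has mean square $O(\eta)$ in each window. Thus $\omega_q^2\le Ce^{-cq}\varepsilon^2+o(\varepsilon^2)$ with probability tending to one. For $q$ large and fixed, the two bounds contradict each other. ∎

### D.2 Excluding Escape Neurons

**Proposition D.2.** Suppose a neuron has $\bar h=0$, and $sh_{t_j}\ge-O(\sqrt\eta)$ along a subsequence. Then $s$ is good at $\bar w$.

*Proof.* Suppose first that $\phi(\bar w)=0$. The inputs span $\mathbb R^d$, so $\alpha=0$. Then $g$ vanishes near $\bar w$ wherever all kink coordinates are negative, so both signs are good.

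Now let $\phi(\bar w)\ne0$, and suppose that $s$ is bad. We steer in three stages and contradict (7).

*Stage 1: an impulse.* Choose $p_0$ with $p_0\cdot\phi(\bar w)=-s$. Set $\lambda=0$. Use $p=p_0/\beta$ on $[0,\beta]$, and $p=0$ afterwards. By (7), $w=\bar w+o(1)$, so
$$\hat h'=-g(w)+(s+o(1))\frac\varepsilon\beta\mathbf 1_{[0,\beta]},\qquad|\hat w'|\le C|h|.$$

Put $2H=|h_{t_j}|+\varepsilon$. Gronwall's inequality gives $|g(w(\tau))|\le CH\tau+o(H)$ for $\tau\le1$, with $C$ independent of $\beta$. Hence $H\le sh\le4H$ on $[\beta,3\delta]$, for a small constant $\delta$ and any $\beta\le\delta$.

Choose $\beta$ so small that $|g(w(\beta))|\le c_1\delta H$. By Lemma C.1, with probability at least $p_1-o(1)$, we have
$$\hat hg(\tilde w)\le-c\varepsilon^2\tag{8}$$
at some time before $1$. We work on this event.

*Stage 2: decoupled growth.* Keep the constant signal $\bar e$. Lemma B.2, applied to this neuron alone, preserves (8) up to $O(r^2)$. By Lemma B.3(b), each subsequent window has diameter at least $c\varepsilon$. By Lemma B.2, each such window lowers $Q_0(\tilde\theta)$ by $c\varepsilon^2$.

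At time $1$, Lemma B.2 and (7) give $Q_0(\tilde\theta)\le C\varepsilon^2$. After a fixed number of unit windows, we therefore have
$$Q_0(\tilde\theta)\le-4\varepsilon^2,\qquad|f(\tilde\theta)-\bar f|\le C_2\varepsilon.$$

*Stage 3: restoring the coupling.* Run $N$ further unit windows, raising $\lambda$ by $1/N$ after each. Write
$$y=\sqrt{-Q_\lambda(\tilde\theta)},\qquad z=|f(\tilde\theta)-\bar f|.$$
We show by induction that $y\ge2\varepsilon$ and $z\le Ky$ at the start of every window.

Since $D\ge0$, Lemmas B.2 and B.3(b) give $y\le C\chi$ for the current window. In particular $r=o(\chi)$, so $Q_\lambda(\tilde\theta)$ falls by at least $c\chi^2$. Consequently $y$ gains at least $c_3\chi$, while $z$ gains at most $C_3\chi$. These constants do not depend on $K$ or $N$. Set $K=\max(C_2,2C_3/c_3)$.

Raising $\lambda$ reduces $y^2$ by at most $C(K+1)^2\chi^2/N$. For $N$ large, the net gain of $y$ is still at least $c_3\chi/2$. Both induction hypotheses therefore persist.

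At the end, $\lambda=1$ and $Q_1(\tilde\theta)\le-4\varepsilon^2$. This has probability at least $p_1-o(1)$, which contradicts Lemma D.1. ∎

## E Proof of Theorem 4.1

The convergence statements were proved in Appendix B.3. By Corollary C.2, every neuron with $\bar h_i\ne0$ has the good sign $\operatorname{sign}\bar h_i$. Lemma 3.4, applied to these neurons, proves (b).

Under the hypothesis of (a), consider a neuron with $\bar h_i=0$. Some sign $s$ satisfies $sh_{i,t_j}\ge0$ infinitely often, and this sign is good by Proposition D.2. Lemma 3.4 now applies to the whole network. ∎

## F Proof of Theorem 4.2

Convergence was proved in Appendix B.3. Assume that no coordinate of $\bar e$ vanishes.

**Idle neurons.** If $\bar h=0$, then (R2) and Proposition D.2 show that both signs are good. Thus $b=0$, and each $\Gamma_k$ vanishes on a half-line. So $g$ vanishes on an open set with $\bar w$ in its closure. If $\phi(\bar w)=0$, then $\alpha=0$, and $\phi$ itself vanishes on such a set. In either case, a small move of the input weight preserves the predictions and makes $hg(w)$ locally zero.

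**Non-idle neurons.** By (1), it remains to show that $sg\ge0$ near $\bar w$ for each non-idle neuron, where $s=\operatorname{sign}\bar h$.

This sign is good, and the two slopes of each $\Gamma_l$ differ. So each kink $l$ is either a valley or has exactly one flat side. For a valley, let $u_l=x_l$. Otherwise let $u_l=\pm x_l$ point away from the flat side. Define
$$\mathcal Z=\{v:\ v\cdot u_l=0\text{ for valleys},\ \ v\cdot u_l\le0\text{ for the other kinks}\}.$$
Suppose, for a contradiction, that some $s\Gamma_k$ is negative on the side of $u_k$.

*Choice of the signal.* Let $\rho_l'$ be the value of $\rho'(w\cdot x_l)$ on the relative interior of $\bar w+\mathcal Z$, near $\bar w$. Let $W$ be the span of the valley inputs. Since $g$ vanishes on that set, $\sum_l\bar e_l\rho_l'x_l\in W$.

Some non-valley sample has $\rho'_l\ne0$, because $\phi(\bar w)\ne0$. The inputs of all such samples, together with the valley inputs, are thus linearly dependent. By general position they span $\mathbb R^d$. We can therefore choose $p$ with
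$$-\bar h\sum_lp_l\rho_l'x_l\in u_k+W.$$

Steer with $a=\bar e+\varepsilon p$ on $[0,1]$. Then
$$\hat w'=(1+o(1))\,\varepsilon u_k+\sum_{l\text{ kink}}c_l(\tau)u_l.\tag{9}$$
For a non-valley kink, $c_l$ vanishes when $w\cdot u_l<0$. Also $c_k\ge0$, because $s\Gamma_k$ decreases on the side of $u_k$.

*Passing to the limit.* For each large $j$, choose a realization without early return. By (7) and (R2), a subsequence of $(\hat w-\bar w)/\varepsilon$ converges uniformly to an absolutely continuous path $v$ with $v(0)=0$.

This path stays in $\mathcal Z$. Otherwise the neuron would remain on a non-flat side of some kink during a fixed time interval. Its velocity along the corresponding dual vector would then have a fixed sign and size at least $c$, which contradicts $\hat w-\bar w=O(\varepsilon)$.

The $u_l$ are independent, so (9) gives
$$v(\tau)=\tau u_k+\sum_l\mu_l(\tau)u_l,$$
where the $\mu_l$ are absolutely continuous and $\mu_k\ge0$. For a non-valley kink, $\mu_l$ is constant on intervals where $v\cdot u_l<0$. For a valley, $v\cdot u_l=0$. Hence, almost everywhere,
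$$\frac{d}{d\tau}\frac{|v|^2}{2}=v\cdot u_k\le0.$$
It follows that $v\equiv0$. But the coefficient of $u_k$ in $v(1)$ is $1+\mu_k(1)>0$, a contradiction. ∎
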